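\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\theoremstyle{remark}
\newtheorem{remark}[definition]{Remark}

\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Rcheck}{\cR_{\mathit{check}}}
\newcommand{\Var}{\mathcal{V}\mathit{ar}}
\newcommand{\St}{\mathsf{state}}
\newcommand{\End}{\mathsf{end}}
\newcommand{\Chk}{\mathsf{chk}}
\newcommand{\true}{\mathsf{true}}
\newcommand{\false}{\mathsf{false}}
\newcommand{\RI}{\vdash_{\mathit{RI}}}
\newcommand{\C}[1]{\;[\,#1\,]}
\newcommand{\Eq}[3]{\langle #1,\,#2,\,#3\rangle}
\newcommand{\kw}[1]{\mathbf{#1}}

\title{Transforming Proof Tableaux into Inference Sequences\\
of Rewriting Induction via Inductive Assertions}
\author{Claude}
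\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mizutani and Nishida proved that a Hoare proof tableau for partial correctness of a \emph{while} program over the integers yields an inference sequence of rewriting induction. They also proved that, if the constrained rewrite system of the program terminates, then this sequence is valid and the program is totally correct. We give a simpler proof with the same inference rules, initial equation and induction hypotheses. We keep one assertion per program line and observe that these are inductive assertions in the sense of Floyd. The inference sequence then has a closed-form description, which is justified by a lemma with two cases. The same observation gives total correctness under the termination assumption, without confluence or the soundness theorem of rewriting induction.
\end{abstract}

\section{Introduction}

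\emph{Rewriting induction} (RI)~\cite{Red90} proves that all ground instances of an equation follow from a terminating rewrite system. Its version for \emph{logically constrained term rewriting systems} (LCTRSs)~\cite{KN13,FKN17} has built-in arithmetic and therefore applies to imperative programs. This raises the question of how it compares with Hoare logic~\cite{Hoa69}.

Mizutani and Nishida~\cite{MN18} settled one direction. They associate an LCTRS $\cR_P$ with an integer \emph{while} program $P$, and an equation $e_P$ with a triple $\{\varphi_P\}\,P\,\{\psi_P\}$. From a proof tableau for the triple they obtain an inference sequence of RI for $e_P$. Their main theorem~\cite[Theorem~5.7]{MN18} says that, if $\cR_P$ terminates, then the sequence is valid and $P$ is totally correct. The sequence is produced by a function on suffixes of the tableau, defined by eight cases. One has to show that this function is never stuck, and that the equations opened by nested statements are all closed again. Correctness of $P$ is then recovered from the soundness of RI and the confluence of orthogonal LCTRSs. We know of no other proof of the theorem. Hoare derivations have also been translated into other calculi with circular reasoning, such as matching logic reachability~\cite{RS12} and, by structural induction, cyclic Hoare logic~\cite{BLDO25}.

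In this paper, we prove the theorem of~\cite{MN18} by first discarding the nesting of the tableau. The proof has three steps.
\begin{enumerate}
\item For each line $i$ of $P$, we keep only the assertion $A_i$ directly before it. Every rule of $\cR_P$ preserves these assertions.
\item We attach one equation $g_i$ to each line $i$. For $i=1,2,\ldots$ in turn, we replace $g_i$ by the equations of the successors of $i$. A successor either comes later, or is a loop head whose equation is already an induction hypothesis.
\item If $\cR_P$ terminates, then validity follows by looking at sorts, and total correctness follows from the first step.
\end{enumerate}

The first step, and its use for correctness, is Floyd's method of inductive assertions~\cite{Flo67}; see Moore~\cite{Moo06} for its use directly on an operational semantics. The encoding of triples, the choice of an inference rule for each kind of statement, and the idea of using sorts for termination come from~\cite{MN18}. Our contribution is the second step, which replaces the recursive transformation and its analysis by an explicit formula. The proof uses the definitions of~\cite{MN18} but none of its results.

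Sections~\ref{sec:prelim}--\ref{sec:ri} fix those definitions. Section~\ref{sec:main} gives an example and then the whole proof, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

We use the standard notation of term rewriting~\cite{BN98}, and describe LCTRSs~\cite{KN13,FKN17} only as far as they are needed.

\subsection{Logically Constrained Term Rewriting Systems}

The theory has the sorts $\mathit{int}$ and $\mathit{bool}$. Its \emph{values} are the integers, $\true$ and $\false$. Its \emph{calculation symbols} are the arithmetic operators, of sort $\mathit{int}\times\mathit{int}\Rightarrow\mathit{int}$, and the comparisons and connectives, which have result sort $\mathit{bool}$. All of them denote total functions. A \emph{constraint} is a term of sort $\mathit{bool}$ built from theory symbols and variables. A substitution \emph{respects} a constraint $\varphi$ if it maps $\Var(\varphi)$ to values and makes $\varphi$ true. A constraint is \emph{valid} if it is true for all values of its variables. For tuples, $\vec s=\vec t$ is the conjunction of the componentwise equalities.

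A \emph{rule} is written $\ell\to r\C{\varphi}$, and the constraint $\true$ may be omitted. All rules in this paper satisfy $\Var(r)\subseteq\Var(\ell)\cup\Var(\varphi)$. Every LCTRS $\cR$ implicitly has a \emph{calculation rule} $f(\vec z)\to y\C{y=f(\vec z)}$ for each calculation symbol $f$. A step of $\to_\cR$ replaces a subterm $\ell\gamma$ by $r\gamma$, where $\ell\to r\C{\varphi}$ is a rule and $\gamma$ respects $\varphi$. The root symbols of the left-hand sides of the explicit rules are \emph{defined}. Values and the remaining non-theory symbols are \emph{constructors}.

The \emph{instances} of a \emph{constrained term} $s\C{\varphi}$ are the terms $s\gamma$ such that $\gamma$ respects $\varphi$. Two constrained terms are \emph{equivalent} ($\sim$) if they have the same instances. A \emph{base step} with a rule $\ell\to r\C{\chi}$ replaces a subterm $\ell\gamma$ of $s$ by $r\gamma$ and keeps $\varphi$. It requires that $\gamma$ map each variable of $\chi$ to a value or a variable of $\varphi$, and that $\varphi\Rightarrow\chi\gamma$ be valid. On constrained terms, $\to_\cR$ is a base step preceded and followed by~$\sim$.

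\subsection{While Programs and Their LCTRSs}

A \emph{while} program $P$ is a sequence of assignments, $\kw{skip}$, $\kw{if}$ and $\kw{while}$ statements over integer variables $\vec x=x_1,\ldots,x_n$. Its expressions and guards are terms of the theory. Each assignment and each $\kw{skip}$ occupies one line, as does each of ``$\kw{if}(\chi)\{$'', ``$\}\kw{else}\{$'', ``$\kw{while}(\chi)\{$'' and ``$\}$''. The lines are numbered $1,\ldots,m$, where line $m$ is an extra blank line at the end. A line ``$\kw{while}(\chi)\{$'' is a \emph{loop head}.

For each line $i$ there is a symbol $\St_i:\mathit{int}^n\Rightarrow\mathit{state}$, and $\End$ stands for $\St_m$. The LCTRS $\cR_P$ consists of the following rules.
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{l|ll}
\text{statement} & \text{rules}\\ \hline
x_k:=e \text{ on line } i &
\multicolumn{2}{l}{\St_i(\vec x)\to\St_{i+1}(x_1,\ldots,x_{k-1},e,x_{k+1},\ldots,x_n)}\\ \hline
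\kw{skip} \text{ on line } i & \St_i(\vec x)\to\St_{i+1}(\vec x)\\ \hline
\kw{if}(\chi)\{\ \cdots\ \}\kw{else}\{\ \cdots\ \} &
\St_i(\vec x)\to\St_{i+1}(\vec x)\C{\chi} & \St_j(\vec x)\to\St_{k+1}(\vec x)\\
\quad\text{on lines } i,j,k &
\St_i(\vec x)\to\St_{j+1}(\vec x)\C{\neg\chi} & \St_k(\vec x)\to\St_{k+1}(\vec x)\\ \hline
\kw{while}(\chi)\{\ \cdots\ \} &
\St_i(\vec x)\to\St_{i+1}(\vec x)\C{\chi} & \St_j(\vec x)\to\St_i(\vec x)\\
\quad\text{on lines } i,j &
\St_i(\vec x)\to\St_{j+1}(\vec x)\C{\neg\chi}
\end{array}
\]
Thus every rule has the form
\begin{equation}\label{eq:rule}
\St_i(\vec x)\to\St_j(\vec e\,)\C{\chi}.
\end{equation}
We call it a rule of line $i$, and call $j$ a \emph{successor} of $i$. Three facts can be read off the table.
\begin{itemize}
\item[(F1)] Line $m$ has no rule. Any other line has either one rule with constraint $\true$, or two rules with complementary constraints and $\vec e=\vec x$. Loop heads have two rules.
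\item[(F2)] A successor of $i$ is either larger than $i$ or a loop head smaller than $i$.
\item[(F3)] Every line $j>1$ is a successor of a smaller line. If line $j-1$ is an $\kw{else}$ line or closes a loop, take the first line of that statement; otherwise take $j-1$.
\end{itemize}

The table also spells out the ordinary execution of $P$ with a program counter. A \emph{valuation} $\theta$ maps the integer variables to values, and execution from $\theta$ starts in the configuration $(1,\theta)$. If $\theta$ satisfies the constraint of a rule~\eqref{eq:rule}, then $(i,\theta)$ moves to $(j,\theta')$, where $\theta'$ is $\theta$ with $\vec x$ updated to the values of $\vec e\,\theta$. Applying the rule and then calculating gives
\begin{equation}\label{eq:move}
\St_i(\vec x)\theta\to^+_{\cR_P}\St_j(\vec x)\theta'.
\end{equation}
The program halts when it reaches line $m$.

\section{Proof Tableaux}\label{sec:tableaux}

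A tableau records a derivation of Hoare logic by inserting \emph{assertions} $@\varphi$, where $\varphi$ is a constraint over integer variables, between the statements of a program. Assertions receive no line numbers and do not affect execution.

\begin{definition}\label{def:tableau}
A \emph{proof tableau} for $\{\varphi_P\}\,P\,\{\psi_P\}$ is $P$ with assertions inserted as follows.
\begin{itemize}
\item The whole begins with $@\varphi_P$ and ends with $@\psi_P$. Every branch and every loop body also begins and ends with an assertion.
\item Whenever $@\varphi$ is directly followed by $@\psi$, the implication $\varphi\Rightarrow\psi$ is valid.
\item Every statement stands between two assertions, in one of the forms
\[
\begin{array}{l}
@\psi\{x_k\mapsto e\};\ x_k:=e;\ @\psi \qquad\qquad @\xi;\ \kw{skip};\ @\xi\\[2pt]
@\varphi;\ \kw{if}(\chi)\{@\varphi\wedge\chi;\ldots;@\xi\}\,\kw{else}\,\{@\varphi\wedge\neg\chi;\ldots;@\xi\};\ @\xi\\[2pt]
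@\zeta;\ \kw{while}(\chi)\{@\zeta\wedge\chi;\ldots;@\zeta\};\ @\zeta\wedge\neg\chi .
\end{array}
\]
The occurrences of $\xi$ need only be logically equivalent. We call $\zeta$ the \emph{loop invariant}.
\end{itemize}
\end{definition}

The program $P$ is \emph{totally correct} w.r.t.\ $\varphi_P$ and $\psi_P$ if every execution from a valuation satisfying $\varphi_P$ halts with a valuation satisfying $\psi_P$.

\section{Rewriting Induction}\label{sec:ri}

A constrained equation $s\approx t\C{\varphi}$ is an \emph{inductive theorem} of $\cR$ if $s\gamma\leftrightarrow^*_\cR t\gamma$ whenever $\gamma$ respects $\varphi$ and maps the variables of the equation to ground constructor terms.

RI works on \emph{processes} $(\cE,\cH)$, where $\cE$ is a finite set of equations and $\cH$ is a finite set of rules, the induction hypotheses. A step $\RI$ removes an equation $s\approx t\C{\varphi}$ from $\cE$ and treats it in one of the following ways. We list only the forms of the inference rules of~\cite{MN18} that we use.
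\begin{description}
\item[\normalfont\textsc{Generalization}] Add $s\approx t\C{\psi}$ to $\cE$, where $\varphi\Rightarrow\psi$ is valid.
\item[\normalfont\textsc{Simplification}] Add $u\approx t\C{\psi}$ to $\cE$, where $s\C{\varphi}\to_{\cR\cup\cH}u\C{\psi}$. In our uses, $t$ is $\true$.
\item[\normalfont\textsc{Deletion}] Add nothing, provided that $s=t$.
\item[\normalfont\textsc{CaseSplitting}] Choose a subterm $s|_p$ that is a defined symbol applied to constructor terms. For each rule $\ell\to r\C{\chi}$ of $\cR$, renamed apart, such that $\ell$ and $s|_p$ are unifiable, take a most general unifier $\gamma$ and add $(s[r]_p)\gamma\approx t\gamma\C{\varphi\gamma\wedge\chi\gamma}$ to $\cE$.
\item[\normalfont\textsc{Expansion}] Proceed as in \textsc{CaseSplitting}, and also add $s\to t\C{\varphi}$ to $\cH$.
\end{description}
An inference sequence $(\cE,\emptyset)\RI^*(\emptyset,\cH)$ is \emph{valid} if $\cR\cup\cH$ is terminating. RI is intended for \emph{quasi-reductive} systems, in which every ground term containing a defined symbol is reducible.

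\section{From a Proof Tableau to an Inference Sequence}\label{sec:main}

Fix a proof tableau for $\{\varphi_P\}\,P\,\{\psi_P\}$. Following~\cite{MN18}, take a new symbol $\Chk:\mathit{state}\Rightarrow\mathit{bool}$ and put
\begin{align*}
\Rcheck&=\{\ \Chk(\End(\vec x))\to\true\C{\psi_P},\quad \Chk(\End(\vec x))\to\false\C{\neg\psi_P}\ \},\\
e_P&=\bigl(\,\Chk(\St_1(\vec x))\approx\true\C{\varphi_P}\,\bigr).
\end{align*}
All inferences are over $\cR_P\cup\Rcheck$. This system is quasi-reductive, because for values $\vec v$ the terms $f(\vec v)$ with $f$ a calculation symbol, $\St_i(\vec v)$ with $i<m$, and $\Chk(\End(\vec v))$ are all redexes.

By Definition~\ref{def:tableau}, each line $i$ is directly preceded by a nonempty block of assertions. Let $A_i$ be the last assertion of this block. In particular, $A_m=\psi_P$, and $A_i$ is the loop invariant if $i$ is a loop head. The \emph{goal} of line $i$ and its oriented version are
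\[
g_i=\bigl(\,\Chk(\St_i(\vec x))\approx\true\C{A_i}\,\bigr),\qquad
h_i=\bigl(\,\Chk(\St_i(\vec x))\to\true\C{A_i}\,\bigr).
\]
Note that $h_m\in\Rcheck$. Finally, let $\cH_P=\{h_i\mid i\text{ is a loop head}\}$.

\subsection{Overview}

Consider the summation example of~\cite{MN18}, in slightly different notation. The last column shows the goals that are open when we come to line $i$.
\[
\begin{array}{r|l|l|l}
i & \text{line} & A_i & \text{open goals}\\ \hline
1 & c:=0; & x\ge0\wedge0=0 & g_1\\
2 & z:=0; & x\ge0\wedge c=0\wedge0=0 & g_2\\
3 & \kw{while}(x>c)\{ & 2z=c(c+1)\wedge x\ge c & g_3\\
4 & \quad z:=z+c+1; & 2(z+c+1)=(c+1)(c+2)\wedge x\ge c+1 & g_4,\ g_7\\
5 & \quad c:=c+1; & 2z=(c+1)(c+2)\wedge x\ge c+1 & g_5,\ g_7\\
6 & \} & 2z=c(c+1)\wedge x\ge c & g_6,\ g_7\\
7 & & 2z=x(x+1) & g_7
\end{array}
\]
At each of lines 1--6, we exchange its goal for the goals of its successors. At the loop head, line~3, we also record the hypothesis $h_3$. Line~6 produces $g_3$ again, and $h_3$ removes it at once. In the same way, $h_7\in\Rcheck$ removes $g_7$.

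\subsection{Formalization}

The first lemma contains everything that we need from the tableau.

\begin{lemma}\label{lem:vc}
The constraint $\varphi_P\Rightarrow A_1$ is valid, and so is
\[
A_i\wedge\chi\;\Rightarrow\;A_j\{\vec x\mapsto\vec e\,\}
\]
for every rule $\St_i(\vec x)\to\St_j(\vec e\,)\C{\chi}$ of $\cR_P$.
\end{lemma}

\begin{proof}
Let $B_j$ be the first assertion of the block before line $j$. Each assertion of a block implies the next, so $B_j\Rightarrow A_j$ is valid, and so are its substitution instances. Since $B_1=\varphi_P$, the first claim follows. If $j>i$, the forms in Definition~\ref{def:tableau} say that $A_i\wedge\chi$ is equivalent to $B_j\{\vec x\mapsto\vec e\,\}$, which gives the second claim. Otherwise the rule returns to a loop head, so $\vec e=\vec x$ and both $A_i$ and $A_j$ are the loop invariant.
\end{proof}

Next, we show that a goal can be exchanged for the goals of its successors.

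\begin{lemma}\label{lem:step}
Let $i<m$ and $\cE\subseteq\{g_1,\ldots,g_m\}\setminus\{g_i\}$. For every $\cH$,
\[
(\cE\cup\{g_i\},\,\cH)\;\RI^*\;(\cE\cup\{g_j\mid j\text{ is a successor of }i\},\,\cH'),
\]
where $\cH'=\cH\cup\{h_i\}$ if $i$ is a loop head, and $\cH'=\cH$ otherwise.
\end{lemma}

\begin{proof}
Write $\Eq{j}{\vec t}{\beta}$ for the equation $\Chk(\St_j(\vec t\,))\approx\true\C{\beta}$. By (F1) there are two cases.

\emph{Line $i$ has two rules.} At the subterm $\St_i(\vec x)$ of $g_i$, apply \textsc{Expansion} if $i$ is a loop head and \textsc{CaseSplitting} otherwise. The rule with target $j$ and constraint $\chi$ yields $\Eq{j}{\vec x}{A_i\wedge\chi}$. By Lemma~\ref{lem:vc}, \textsc{Generalization} turns this into $g_j$.

\emph{Line $i$ has one rule $\St_i(\vec x)\to\St_j(\vec e\,)$.} Generalize the constraint of $g_i$ to $A_i\wedge\vec x=\vec x$, so that it mentions every program variable, and simplify with the rule. By Lemma~\ref{lem:vc}, the result is an equation $\Eq{j}{\vec t}{\beta}$ such that
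\begin{equation}\label{eq:inv}
\Var(\vec t\,)\subseteq\Var(\beta)\qquad\text{and}\qquad \beta\Rightarrow A_j\{\vec x\mapsto\vec t\,\}\ \text{ is valid}.
\end{equation}
While $\vec t$ contains an operator, take an innermost application $f(a,b)$ and a fresh variable $y$. Adding the conjunct $y=f(a,b)$ to $\beta$ does not change the instances, so \textsc{Simplification} with the calculation rule can add this conjunct and replace $f(a,b)$ by $y$. This preserves~\eqref{eq:inv} and removes one operator.

In the end $\vec t$ consists of values and variables of $\beta$. If $\rho$ renames $\vec x$ to fresh variables, then
\[
\Chk(\St_j(\vec t\,))\C{\beta}\;\sim\;\Chk(\St_j(\vec x))\C{\beta\rho\wedge\vec x=\vec t\rho}.
\]
A step on constrained terms ends with $\sim$, so we may let the last \textsc{Simplification} return the right-hand side. By~\eqref{eq:inv}, $\beta\rho$ implies $A_j\{\vec x\mapsto\vec t\rho\}$. Hence the new constraint implies $A_j$, and \textsc{Generalization} gives $g_j$.

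No equation of $\cE$ is lost in either case. An intermediate equation can belong to $\cE$ only if it is the goal $g_j$ that we are about to produce.
\end{proof}

The transformation can now be written down. It needs no termination assumption.

\begin{theorem}\label{thm:sequence}
$(\{e_P\},\emptyset)\RI^*(\emptyset,\cH_P)$.
\end{theorem}

\begin{proof}
For $1\le i\le m+1$, let
\begin{align*}
\cE_i&=\{\,g_j\mid i\le j\le m,\text{ and $j$ is $1$ or a successor of a line smaller than $i$}\,\},\\
\cH_i&=\{\,h_j\mid j<i\text{ and $j$ is a loop head}\,\}.
\end{align*}
By Lemma~\ref{lem:vc}, \textsc{Generalization} leads from $(\{e_P\},\emptyset)$ to $(\{g_1\},\emptyset)=(\cE_1,\cH_1)$. Since $(\cE_{m+1},\cH_{m+1})=(\emptyset,\cH_P)$, it remains to show $(\cE_i,\cH_i)\RI^*(\cE_{i+1},\cH_{i+1})$ for $1\le i\le m$.

A goal $g_j$ can be removed whenever the rule $h_j$ is available: simplify it with $h_j$ to $\true\approx\true\C{A_j}$ and apply \textsc{Deletion}. By (F3), $g_i\in\cE_i$. If $i=m$, then $\cE_m=\{g_m\}$, and we remove $g_m$ using $h_m\in\Rcheck$. If $i<m$, then Lemma~\ref{lem:step} leads to $(\cE_{i+1},\cH_{i+1})$, except for the additional goals $g_j$ of successors $j\le i$. For these, $h_j\in\cH_{i+1}$ by (F2), so we remove them.
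\end{proof}

Finally, we obtain the main theorem.

\begin{theorem}\label{thm:main}
Let $P$ be a while program with a proof tableau for $\{\varphi_P\}\,P\,\{\psi_P\}$, and suppose that $\cR_P$ is terminating. Then
\begin{enumerate}
\item[(a)] $\cR_P\cup\Rcheck\cup\cH_P$ is terminating, so the sequence $(\{e_P\},\emptyset)\RI^*(\emptyset,\cH_P)$ is valid; and
\item[(b)] $P$ is totally correct w.r.t.\ $\varphi_P$ and $\psi_P$, and $e_P$ is an inductive theorem of $\cR_P\cup\Rcheck$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) We show by induction on a term $t$ that it has no infinite reduction. Symbols with result sort $\mathit{int}$ or $\mathit{state}$ take only integer arguments. So if $t$ has one of these sorts, neither $t$ nor its reducts contain $\Chk$, and termination of $\cR_P$ applies. If $t$ has sort $\mathit{bool}$, any step at the root produces the normal form $\true$ or $\false$. An infinite reduction would therefore stay below the root and give an infinite reduction of an argument of $t$, contrary to the induction hypothesis.

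(b) Consider the execution from a valuation $\theta$ satisfying $\varphi_P$. By Lemma~\ref{lem:vc} and induction on the number of moves, $\theta'$ satisfies $A_i$ in every configuration $(i,\theta')$ that is reached. By~\eqref{eq:move} the execution is finite, and by (F1) it ends in some $(m,\theta')$. Then $\theta'$ satisfies $A_m=\psi_P$, which proves total correctness. Moreover,
\[
\Chk(\St_1(\vec x))\theta\;\to^*_{\cR_P}\;\Chk(\End(\vec x))\theta'\;\to_{\Rcheck}\;\true .
\]
The ground constructor terms of sort $\mathit{int}$ are exactly the integer values, so $e_P$ is an inductive theorem.
\end{proof}

\begin{remark}
Up to the numbering of lines, the sequence constructed in~\cite{MN18} also starts with $(\{e_P\},\emptyset)$ and ends with $(\emptyset,\cH_P)$. Its intermediate processes differ from ours, since it visits every assertion of a block. Validity depends only on the last process, so Theorem~\ref{thm:main} covers that sequence too.
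\end{remark}

\begin{remark}
In~\cite{MN18}, an assignment is handled by a single \textsc{Simplification}, using $\St_j(\vec e\,)\C{\psi\{\vec x\mapsto\vec e\,\}}\sim\St_j(\vec x)\C{\psi}$. This equivalence can fail. For the assignment $x:=0$ and $\psi=(x\ge0)$, the left-hand side has one instance and the right-hand side has infinitely many. The second case of Lemma~\ref{lem:step} supplies the calculation and \textsc{Generalization} steps that are needed in general, so the theorem itself is unaffected.
\end{remark}

\section{Conclusion}\label{sec:concl}

We have reproved the theorem of Mizutani and Nishida. A proof tableau for an integer \emph{while} program yields an inference sequence of RI with one induction hypothesis per loop. If the LCTRS of the program terminates, the sequence is valid and the program is totally correct. Once Lemma~\ref{lem:vc} and the facts (F1)--(F3) are available, the nesting of statements plays no further role. The inference sequence checks Floyd's verification conditions line by line, and its induction hypotheses are the assertions at the targets of backward jumps.

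\end{document}
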